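# The exact range of the determinant for $SDD_1$ matrices and their Schur complements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far determinant estimates for $SDD_1$ matrices can be improved when they use the row quantities that define the class. Prescribe a set of dominant rows, upper bounds for their relative off-diagonal sums, and lower bounds for the relative $D_1$-diagonally dominant degrees formed with respect to this set. We show that the possible values of the normalized determinant form a union of products of discs, with one product for each matching of the indices. The same description holds under a symmetric sparsity constraint and, without that constraint, for the determinant of every Schur complement. The best possible bounds for these data are attained by direct sums of blocks of order at most two and can be computed in $O(n^3)$ operations. In particular, the estimate by dominant degrees that follows from work of Hu, Liu and Zeng needs only the worst $\lfloor n/2\rfloor$ of its $n$ factors. The shortened estimate is attained for every choice of relative degrees in $(0,1)$.

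**Keywords:** $SDD_1$ matrix, determinant, Schur complement, matching

## 1 Introduction

The determinant estimation problem asks for bounds on
$$\Delta(A)=\frac{\det A}{a_{11}a_{22}\cdots a_{nn}},\qquad A=(a_{ij})\in\mathbb C^{n\times n},$$
in terms of quantities that can be read from the rows of $A$. For a strictly diagonally dominant (SDD) matrix, Ostrowski [1, Satz VI] gave bounds with $\lfloor n/2\rfloor$ factors. When $\sum_{j\ne i}|a_{ij}|\le\sigma|a_{ii}|$ for all $i$, with $\sigma<1$, they read
$$(1-\sigma^2)^{\lfloor n/2\rfloor}\le|\Delta(A)|\le(1+\sigma^2)^{\lfloor n/2\rfloor}.\tag{1}$$
Further estimates for SDD matrices and $H$-matrices appear in [2–6]. Brent, Osborn and Smith [7] studied best possible bounds when the individual entries are uniformly bounded.

A standard tool for such estimates is the Schur complement. Let $n\ge2$, $N=\{1,\dots,n\}$, $\alpha\subsetneq N$ and $\overline\alpha=N\setminus\alpha$. Write $A(\alpha,\beta)$ for the submatrix with rows in $\alpha$ and columns in $\beta$, and put $A(\alpha)=A(\alpha,\alpha)$. For nonsingular $A(\alpha)$, set
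$$A/\alpha=A(\overline\alpha)-A(\overline\alpha,\alpha)A(\alpha)^{-1}A(\alpha,\overline\alpha),\qquad \Delta_\alpha(A)=\frac{\det(A/\alpha)}{\prod_{i\in\overline\alpha}a_{ii}}.\tag{2}$$
By convention $A/\emptyset=A$, so that $\Delta_\emptyset=\Delta$.

Peña [8] enlarged the SDD class to the $SDD_1$ matrices, which were studied further by Kolotilina [9]. They are defined by the inequalities $p_i:=P_i(A)/|a_{ii}|<1$, where $P_i(A)$ is a weighted row sum recalled in Section 2. Hu, Liu and Zeng [10] analysed their Schur complements and improved the determinant bounds of [4] in a particular ordering. Their result implies
$$\prod_{i=1}^n(1-p_i)\le|\Delta(A)|\le\prod_{i=1}^n(1+p_i).\tag{3}$$
Their proof estimates the pivots one at a time, so it does not ask whether all pivots can be unfavourable together. This leads to our question: which values can $\Delta(A)$ and $\Delta_\alpha(A)$ actually take?

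We answer it by a procedure that we call row concentration. The results are as follows.

- Given a set $S$ of dominant rows and upper bounds for the row quantities in the $S$-$SDD_1$ condition of [10], there are explicit weights $w_e$ on pairs of indices such that the range of $\Delta_\alpha$ is exactly
$$\bigcup_{\mathcal M}\Big\{\prod_{e\in\mathcal M}(1-z_e):\ |z_e|\le w_e\Big\}.$$
Here $\mathcal M$ runs over the matchings with no edge inside $\alpha$. A symmetric sparsity constraint can also be imposed if it allows no entry linking $\alpha\cap S$ with $\alpha\setminus S$. This proviso is vacuous for $\alpha=\emptyset$.

- Let $p_{[1]}\ge\dots\ge p_{[n]}$ be the ordered $p_i$, and let $h=\min\{n-|\alpha|,\lfloor n/2\rfloor\}$. Every $SDD_1$ matrix satisfies
$$\prod_{t=1}^{h}(1-p_{[t]})\le|\Delta_\alpha(A)|\le\prod_{t=1}^{h}(1+p_{[t]}).$$
Both sides are attained for every $\alpha$ and every $p\in(0,1)^n$. Thus $\lceil n/2\rceil$ factors of (3) can be deleted, and no further improvement in terms of the $p_i$ is possible.

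- The full bounds of [10] also use individual entries, so they are not comparable with ours in general. We give matrices on which ours are exact and theirs lose a factor exponential in $n$. We also give a combination that is never worse than either.

Section 2 fixes the notation, and Section 3 develops the method. Section 4 determines the range. Section 5 derives the optimal bounds and compares them with those of [10].

## 2 Preliminaries

Moduli of matrices and inequalities between them are taken entrywise. Empty products and empty determinants equal $1$. Put
$$R_i(A)=\sum_{j\ne i}|a_{ij}|,\qquad N_2=\{i\in N:|a_{ii}|>R_i(A)\},\qquad N_1=N\setminus N_2.$$
For $S\subseteq N_2$, put
$$P_i^S(A)=\sum_{j\in\overline S\setminus\{i\}}|a_{ij}|+\sum_{j\in S\setminus\{i\}}|a_{ij}|\frac{R_j(A)}{|a_{jj}|},\qquad P_i(A)=P_i^{N_2}(A).$$

**Definition 2.1** [8, 10]. The matrix $A$ is $SDD_1$ if $|a_{ii}|>P_i(A)$ for all $i$, and $S$-$SDD_1$ if $|a_{ii}|>P_i^S(A)$ for all $i$. The number $|a_{ii}|-P_i(A)$ is the $D_1$-diagonally dominant degree of row $i$.

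We allow $S=\emptyset$, which gives the SDD matrices. Since $P_i(A)\le P_i^S(A)$, every $S$-$SDD_1$ matrix is $SDD_1$. The formula $P_i(A)=\sum_{j\neq i}|a_{ij}|\min\{1,R_j(A)/|a_{jj}|\}$ shows that principal submatrices of $SDD_1$ matrices are $SDD_1$.

**Lemma 2.1** [8, 9]. An $SDD_1$ matrix is a nonsingular $H$-matrix. In particular, all its principal submatrices are nonsingular.

**Lemma 2.2** (Schur's formula [11]). If $A(\alpha)$ is nonsingular, then $\det A=\det A(\alpha)\det(A/\alpha)$.

It follows that $\Delta_\alpha(A)$ does not change when the rows of $A$ are multiplied by nonzero numbers.

**Definition 2.2.** Let $G$ be a simple undirected graph on $N$, and let $S\subseteq N$. Let $r_i\in(0,1)$ for $i\in S$ and $p_i\in(0,1)$ for $i\in N$. The class $\mathcal A=\mathcal A(G,S,r,p)$ consists of the matrices $A\in\mathbb C^{n\times n}$ with nonzero diagonal entries such that
$$R_i(A)\le r_i|a_{ii}|\quad(i\in S),\qquad P_i^S(A)\le p_i|a_{ii}|\quad(i\in N),\tag{4}$$
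and $a_{ij}=0$ whenever $i\ne j$ and $\{i,j\}$ is not an edge of $G$.

For a member of $\mathcal A$ we have $S\subseteq N_2$, not necessarily with equality. Every member is $SDD_1$, and every $SDD_1$ matrix belongs to such a class with $S=N_2$.

**Definition 2.3.** The weight of a pair $e=\{i,j\}$ is
$$w_e=w_{ij}=\begin{cases}\min\{p_i,\,p_j,\,r_ir_j\},& i,j\in S,\\ p_i,& i\in\overline S,\ j\in S,\\ p_ip_j,& i,j\in\overline S.\end{cases}\tag{5}$$
An edge of $G$ is *admissible* if it is not contained in $\alpha$. An *admissible matching* is a possibly empty set of pairwise disjoint admissible edges. We define
$$\Omega_\alpha=\Big\{\prod_{e\in\mathcal M}(1-z_e):\ \mathcal M\text{ is an admissible matching},\ z_e\in\mathbb C,\ |z_e|\le w_e\Big\}.$$

We shall use the following condition.

**(H)** Either $G$ is complete, or no edge of $G$ joins $\alpha\cap S$ to $\alpha\cap\overline S$.

Condition (H) holds for every $G$ when $\alpha\subseteq S$ or $\alpha\subseteq\overline S$, and in particular when $\alpha=\emptyset$.

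## 3 Row concentration method for determinants

We begin with two general lemmas. The first is a complex form of the familiar extreme point argument for affine functions.

**Lemma 3.1.** Let $\varphi(v)=b_0+\sum_jb_jv_j$ be an affine function on $\mathbb C^n$, and let $t_1,\dots,t_n>0$. For every $v$ there is a vector $v'$ with at most one nonzero entry, located in the support of $v$, such that
$$\varphi(v')=\varphi(v),\qquad \sum_jt_j|v'_j|\le\sum_jt_j|v_j|.$$

*Proof.* Put $s=\sum_jb_jv_j$. If $s=0$, take $v'=0$. Otherwise choose $m$ in the support of $v$ with $|b_m|/t_m$ largest. Then $b_m\ne0$ and $|s|\le(|b_m|/t_m)\sum_jt_j|v_j|$. Take $v'_m=s/b_m$ and all other entries zero. ∎

The second lemma will handle the rows that are left unchanged. The comparison step in its proof is the prior construction of [10, Lemma 3.1].

**Lemma 3.2.** Let $Y,Z\in\mathbb C^{m\times m}$ and $E=|Y|+|Z|$. Suppose that $x_i,p_i\in(0,1)$ satisfy
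$$\sum_jE_{ij}\le x_i,\qquad E_{ii}+\sum_{j\ne i}E_{ij}x_j\le p_i\qquad(1\le i\le m).\tag{6}$$
Then $\det(I-Y)\ne0$, and there are numbers $z_i$ with $|z_i|\le p_i$ such that
$$\det(I-Y-Z)=\det(I-Y)\prod_{i=1}^m(1-z_i).$$

*Proof.* For $0\le t\le m$, let $V_t$ have the first $t$ columns of $Y+Z$ and the remaining columns of $Y$. Since $|V_t|\le E$ and $\|E\|_\infty<1$, the matrix $I-V_t$ and its principal submatrices are nonsingular.

Fix $t\ge1$ and put $\beta=\{1,\dots,m\}\setminus\{t\}$. Define
$$v=V_t(t,\beta)(I-V_t(\beta))^{-1},\qquad a=Y_{tt}+vY(\beta,t),\qquad b=Z_{tt}+vZ(\beta,t),$$
where the terms containing $v$ are absent if $m=1$. The matrices $V_{t-1}$ and $V_t$ differ only in column $t$. Hence Lemma 2.2 gives
$$\frac{\det(I-V_t)}{\det(I-V_{t-1})}=\frac{1-a-b}{1-a}=1-z_t,\qquad z_t:=\frac b{1-a}.$$

The Neumann series gives $|v|\le E(t,\beta)(I-E(\beta))^{-1}$. With $x_\beta=(x_j)_{j\in\beta}$, the first inequality in (6) gives $E(\beta,t)\le(I-E(\beta))x_\beta$. As $(I-E(\beta))^{-1}\ge0$, we obtain
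$$|a|+|b|\le E_{tt}+E(t,\beta)(I-E(\beta))^{-1}E(\beta,t)\le E_{tt}+E(t,\beta)x_\beta\le p_t.$$
Therefore $|z_t|\le(p_t-|a|)/(1-|a|)\le p_t$. Multiplying the $m$ quotients proves the lemma. ∎

For the rest of this section, fix $A\in\mathcal A$ and $\alpha\subsetneq N$ satisfying (H), and put $\lambda=\Delta_\alpha(A)$. After scaling the rows, we may write $A=I-J$, where $J=(c_{ij})$ has zero diagonal.

Set $x_i=1$ for $i\in\overline S$, and $x_i=R_i(A)$ for those $i\in S$ with $R_i(A)>0$. If $i\in S$ and $R_i(A)=0$, set $x_i=r_i$ and replace column $i$ of $J$ by zero. Expansion along row $i$ shows that this changes no principal minor of $I-J$. Now $0<x_i\le r_i$ for $i\in S$, and
$$\sum_j|c_{ij}|\le x_i\quad(i\in S),\qquad\sum_j|c_{ij}|x_j\le p_i\quad(i\in N).\tag{7}$$
The numbers $x_i$ remain fixed from here on.

Let $J^\alpha$ be obtained from $J$ by replacing all entries outside $\alpha\times\alpha$ by zero. By Lemma 2.2,
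$$\det(I-J)-\lambda\det(I-J^\alpha)=0.\tag{8}$$
The left side is affine in each row of $J$. To *concentrate* row $i$ means to apply Lemma 3.1 to this function of row $i$, with the other rows at their current values. This preserves (8) and creates no new nonzero position.

If the concentrated row has a nonzero entry $c_{ij}$, we draw an arc $i\to j$; note that $\{i,j\}$ is then an edge of $G$. Let $T(j)$ consist of $j$ and all vertices from which $j$ can be reached along the arcs drawn so far.

**Step 1.** Concentrate every row $k\in\overline S$, using the weights $t_l=x_l$.

**Step 2.** Visit the indices $j\in S$ in order of nonincreasing $p_j$. *Keep* row $j$ unchanged if, at the time of the visit, both of the following hold:

- (a) $p_k\le x_j$ for every arc $k\to j$ with $k\in\overline S$;
- (b) $T(j)$ contains both ends of an admissible edge $e$ with $w_e\ge p_j$.

Otherwise concentrate row $j$, using the weights $t_l=1$.

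From now on, $J$ and $T(j)$ refer to the end of this procedure, and $K$ is the set of kept indices. The rows in $K$ still satisfy (7). By Lemma 3.1, every arc $i\to j$ satisfies
$$|c_{ij}|\le x_i\quad\text{if }i\in S,\qquad |c_{ij}|x_j\le p_i\quad\text{if }i\in\overline S.\tag{9}$$
In both cases $|c_{ij}|x_j\le x_i$.

At most one arc leaves each vertex. So every connected component of the digraph is of one of three kinds:

- a tree $T(j)$ directed towards some $j\in K$;
- a tree directed towards a vertex whose row was concentrated to zero;
- a component with exactly one directed cycle, which has length at least two.

For a directed cycle $C$, let $z_C$ be the product of the entries $c_{ij}$ along $C$. Writing $|z_C|$ as the product of the numbers $|c_{ij}|x_j/x_i$, we obtain from (9)
$$|z_C|\le\prod_{i\in C}x_i\quad\text{if }C\subseteq S,\qquad |z_C|\le\prod_{k\in C\setminus S}p_k\quad\text{if }C\not\subseteq S.\tag{10}$$
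In particular, $|z_C|<1$.

**Remark 1.** Concentrating a row of $S$ may destroy its second inequality in (7), so $I-J$ may leave the class $\mathcal A$. The order of the visits and the tests (a) and (b) are chosen to make this loss harmless, as the next two lemmas show.

**Lemma 3.3.** If $C$ is a directed cycle not contained in $\alpha$, then the component of $C$ contains both ends of an admissible edge $e$ with $w_e\ge|z_C|$.

*Proof.* We first settle the following situation:

$(*)$ the component contains an arc $k\to j$ with $k\in\overline S$, $j\in S$ and $|z_C|\le p_k$.

If $\{k,j\}\not\subseteq\alpha$, take $e=\{k,j\}$, whose weight is $p_k$. Otherwise (H) forces $G$ to be complete. Choose $i\in C\setminus\alpha$. If $i\in S$, take $e=\{k,i\}$, whose weight is again $p_k$. If $i\in\overline S$, take $e=\{i,j\}$, whose weight $p_i$ is at least $|z_C|$ by (10). Thus the lemma holds under $(*)$.

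We now distinguish three cases.

(i) $C\subseteq\overline S$. Take an edge $e=\{k,l\}$ of $C$ with an end outside $\alpha$. By (10), $w_e=p_kp_l\ge|z_C|$.

(ii) $C$ meets both $S$ and $\overline S$. Then $C$ has an arc from $\overline S$ to $S$, and (10) gives $(*)$.

(iii) $C\subseteq S$. Let $j$ be the vertex of $C$ visited last. At that visit we had $C\subseteq T(j)$, and $p_i\ge p_j$ for all $i\in C$. Row $j$ was concentrated, so (a) or (b) failed.

If (a) failed, there is an arc $k\to j$ with $k\in\overline S$ and $p_k>x_j\ge|z_C|$, which gives $(*)$.

If (b) failed, take an edge $e=\{i,l\}$ of $C$ with an end outside $\alpha$. Then $w_e<p_j\le\min\{p_i,p_l\}$. By (5) and (10),
$$w_e=r_ir_l\ge x_ix_l\ge|z_C|.\qquad∎$$

**Lemma 3.4.** There are numbers $z_j$ with $|z_j|\le p_j$, $j\in K$, such that
$$\lambda=\prod_{C\not\subseteq\alpha}(1-z_C)\prod_{j\in K}(1-z_j).$$

*Proof.* For $j\in K$ and $i\in T(j)$, let $\gamma_i$ be the product of the entries along the path from $i$ to $j$, with $\gamma_j=1$. We claim that
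$$|\gamma_i|\le x_i\qquad(i\in T(j)\setminus\{j\}).\tag{11}$$
Suppose first that $i\to j$. For $i\in S$, the claim is (9). For $i\in\overline S$, (9) and (a) give $|\gamma_i|\le p_i/x_j\le1=x_i$. If instead $i\to l$ with $l\ne j$, induction on the path length gives $|\gamma_i|\le|c_{il}|x_l\le x_i$.

Let $\beta=\bigcup_{j\in K}T(j)$. Then $J(\overline\beta,\beta)=0$, so $I-J$ is block triangular. Each row of $J(\overline\beta)$ has at most one nonzero entry, and the Leibniz formula gives $\det(I-J(\overline\beta))=\prod_C(1-z_C)$.

In $I-J(\beta)$, add $\gamma_i$ times column $i$ to column $j$, for all $j\in K$ and $i\in T(j)\setminus\{j\}$. Since $\gamma_i=c_{il}\gamma_l$ on every arc $i\to l$ in $\beta$, the block with rows in $\beta\setminus K$ and columns in $K$ becomes zero. The diagonal block on $\beta\setminus K$ has determinant $1$, because $J(\beta\setminus K)$ is nilpotent. The diagonal block on $K$ becomes $I-X$, where
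$$X_{mj}=\sum_{i\in T(j)}c_{mi}\gamma_i\qquad(m,j\in K).$$

Write $X=Y+Z$, where $Y_{mj}$ collects the terms for which $m$ and all vertices of the path from $i$ to $j$ lie in $\alpha$. The same calculation for $J^\alpha$ produces $Y$ in place of $X$. Hence
$$\begin{aligned}\det(I-J)&=\det(I-Y-Z)\prod_C(1-z_C),\\ \det(I-J^\alpha)&=\det(I-Y)\prod_{C\subseteq\alpha}(1-z_C).\end{aligned}\tag{12}$$

The matrix $E=|Y|+|Z|$ satisfies $E_{mj}\le\sum_{i\in T(j)}|c_{mi}||\gamma_i|$. By (11), every $i\in T(j)$, including $i=j$, has $|\gamma_i|\le1$ and $|\gamma_i|x_j\le x_i$. To estimate $E_{mm}$ we use (11) and $c_{mm}=0$. Since row $m$ satisfies (7), we obtain
$$\sum_{j\in K}E_{mj}\le\sum_i|c_{mi}|\le x_m,\qquad E_{mm}+\sum_{j\in K\setminus\{m\}}E_{mj}x_j\le\sum_i|c_{mi}|x_i\le p_m.$$
Thus Lemma 3.2 applies. In particular $\det(I-J^\alpha)\ne0$, so by (8), $\lambda$ is the quotient of the two determinants in (12). The assertion follows. ∎

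## 4 The exact range of $\Delta_\alpha(A)$

We can now prove the main result.

**Theorem 4.1.** Let $\mathcal A=\mathcal A(G,S,r,p)$, and let $\alpha\subsetneq N$ satisfy (H). Then
$$\{\Delta_\alpha(A):A\in\mathcal A\}=\Omega_\alpha.$$
Every value is attained by a matrix which, up to a simultaneous permutation of rows and columns, is a direct sum of blocks of order at most two.

*Proof.* Let $A\in\mathcal A$. The factors in Lemma 3.4 belong to distinct components of the digraph. For each factor $1-z$, its component contains an admissible edge of weight at least $|z|$. For a cycle this is Lemma 3.3, and for a kept index it is test (b). These edges are pairwise disjoint, so $\Delta_\alpha(A)\in\Omega_\alpha$.

Conversely, take an admissible matching $\mathcal M$ and numbers $z_e$ with $|z_e|\le w_e$. Let $A$ have unit diagonal. For $e=\{i,j\}\in\mathcal M$, put $a_{ji}=-b$ and $a_{ij}=-z_e/b$, with $b$ chosen as below. All other off-diagonal entries are zero.

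- If $i,j\in S$, take $b=r_j$. Then $R_j(A)=r_j$, $R_i(A)\le r_i$, and $P_i^S(A)=P_j^S(A)=|z_e|\le\min\{p_i,p_j\}$.
- If $i\in\overline S$ and $j\in S$, take $b=\min\{r_j,p_j\}$. Then $R_j(A)=P_j^S(A)=b$ and $P_i^S(A)=|z_e|\le p_i$.
- If $i,j\in\overline S$, take $b=p_j$. Then $P_j^S(A)=p_j$ and $P_i^S(A)\le p_i$.

Hence $A\in\mathcal A$. No edge of $\mathcal M$ lies inside $\alpha$, so $A(\alpha)=I$. Therefore $\Delta_\alpha(A)=\det A=\prod_{e\in\mathcal M}(1-z_e)$. ∎

**Remark 2.** The case $S=\alpha=\emptyset$ with $G$ complete is the setting of Ostrowski [1], and it recovers (1). There each row has a single constraint, and Step 2 is not needed.

**Remark 3.** Since $(A^{-1})(\overline\alpha)=(A/\alpha)^{-1}$, Theorem 4.1 also describes principal minors of the inverse. For example, if $G$ is complete, the values of $1/\big(a_{ii}(A^{-1})_{ii}\big)$ on $\mathcal A$ fill the closed disc with centre $1$ and radius $\max_{j\ne i}w_{ij}$.

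Like the definition of $SDD_1$ matrices, (4) places no separate bound on the sums $R_k(A)$ of the non-dominant rows. The next example shows that the reduction to blocks of order two fails if such bounds are added.

**Example 1.** Let
$$A=\begin{pmatrix}1&-0.1&0&0\\-5&1&-0.25&0\\0&-0.25&1&-5\\0&0&-0.1&1\end{pmatrix}.$$
Here $N_2=\{1,4\}$, $P_1(A)=P_4(A)=0.1$, $P_2(A)=P_3(A)=0.75$ and $\det A=0.1875$.

Let $B$ have unit diagonal and be a permuted direct sum of blocks of order at most two. Suppose that $R_i(B)\le R_i(A)$ and $P_i(B)\le P_i(A)$ for all $i$. For a block on $\{i,j\}$, the product $|b_{ij}b_{ji}|$ is at most $0.01$ on $\{1,4\}$, at most $0.75$ on $\{2,3\}$, and at most $0.525$ otherwise. Consequently
$$|\det B|\ge\min\{0.99\times0.25,\ 0.475^2\}>0.22>\det A.$$

## 5 The best possible bounds on the determinant

We first recall the estimate to be compared. For $0\le t\le n$, write $A_t=A(\{t+1,\dots,n\})$.

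**Lemma 5.1** [10, Theorem 6.1 and its proof]. Let $A$ be an $SDD_1$ matrix with $N_1=\{1,\dots,s\}$, $0<s<n$. Put $y_j=P_j(A)/|a_{jj}|$ for $j\le s$, $y_j=R_j(A)/|a_{jj}|$ for $j>s$, and $u_i=\sum_{j>i}|a_{ij}|y_j/|a_{ii}|$. Then
$$1-u_i\le\left|\frac{\Delta(A_{i-1})}{\Delta(A_i)}\right|\le1+u_i\qquad(i\in N),$$
and hence $\prod_i(1-u_i)\le|\Delta(A)|\le\prod_i(1+u_i)$.

Since $u_i\le P_i(A)/|a_{ii}|$, this implies (3). To state our bounds, put
$$L_\alpha=\min_{\mathcal M}\prod_{e\in\mathcal M}(1-w_e),\qquad U_\alpha=\max_{\mathcal M}\prod_{e\in\mathcal M}(1+w_e),\tag{13}$$
where $\mathcal M$ runs over the admissible matchings.

**Theorem 5.1.** Under condition (H),
$$\min_{A\in\mathcal A}|\Delta_\alpha(A)|=L_\alpha,\qquad\max_{A\in\mathcal A}|\Delta_\alpha(A)|=U_\alpha.$$
Both extremes are attained by real matrices and can be computed in $O(n^3)$ operations on real numbers.

*Proof.* If $|z_e|\le w_e$, then $1-w_e\le|1-z_e|\le1+w_e$, with equality at $z_e=w_e$ and $z_e=-w_e$ respectively. Now apply Theorem 4.1. The optimal matchings are maximum weight matchings for the weights $-\log(1-w_e)$ and $\log(1+w_e)$. These can be found in $O(n^3)$ operations by Edmonds' algorithm [12, 13]. ∎

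For a given $SDD_1$ matrix $A$, we may take
$$S=N_2,\qquad r_i=R_i(A)/|a_{ii}|,\qquad p_i=P_i(A)/|a_{ii}|.$$
For $G$ we may take the complete graph, or the graph $G(A)$ whose edges are the pairs $\{i,j\}$ with $a_{ij}\neq0$ or $a_{ji}\ne0$. If some $r_i$ or $p_i$ vanish, we replace them by $\varepsilon>0$ and let $\varepsilon\to0$; the bounds persist because (13) is continuous. Writing $L(A)$ and $U(A)$ for (13) with these data, $G=G(A)$ and $\alpha=\emptyset$, we have
$$L(A)\le|\Delta(A)|\le U(A).\tag{14}$$

The next theorem determines exactly what the $D_1$-diagonally dominant degrees alone imply.

**Theorem 5.2.** Let $\alpha\subsetneq N$ and $h=\min\{n-|\alpha|,\lfloor n/2\rfloor\}$.

(i) If $A$ is an $SDD_1$ matrix and $p_i=P_i(A)/|a_{ii}|$, then
$$\prod_{t=1}^h(1-p_{[t]})\le|\Delta_\alpha(A)|\le\prod_{t=1}^h(1+p_{[t]}).\tag{15}$$
For $\alpha=\emptyset$, one may replace $h$ by the largest size of a matching in $G(A)$.

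(ii) For every $p\in(0,1)^n$, each bound in (15) is attained by a real $SDD_1$ matrix with $P_i(A)=p_i|a_{ii}|$ for all $i$.

*Proof.* (i) Take $G$ complete. An admissible matching has at most $h$ edges, and (5) gives $w_{ij}\le\max\{p_i,p_j\}$. The edges are disjoint, so the $t$-th largest weight is at most $p_{[t]}$. Theorem 5.1 now gives (15). For the last assertion, take $G=G(A)$.

(ii) Let $\tau$ be a set of $h$ indices carrying the largest $p_i$. Since $|\overline\alpha|\ge h$, we have $|\overline\alpha\setminus\tau|\ge|\tau\cap\alpha|$. Also $n-h\ge h$. We can therefore give the indices $i\in\tau$ distinct partners $i'\notin\tau$ such that no pair $\{i,i'\}$ lies inside $\alpha$.

Fix $i_0\in\tau$ and $\eta\in\{1,-1\}$. Let $A$ have unit diagonal, and let its only other nonzero entries be
$$a_{ii'}=-\eta\,\frac{p_i}{p_{i'}},\quad a_{i'i}=-p_{i'}\quad(i\in\tau),\qquad a_{mi_0}=-p_m\quad(m\text{ in no pair}).$$
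Since $p_i\ge p_{i'}$, we have $N_1=\tau$. It follows that $P_j(A)=p_j$ for every $j\in N$. The pairs $\{i,i'\}$ are the only directed cycles formed by off-diagonal entries of $A$. Hence $\det A(\alpha)=1$ and $\det A=\prod_{i\in\tau}(1-\eta p_i)$. ∎

**Remark 4.** Suppose that all $p_i$ equal $q$. The case $|\overline\alpha|=1$ of Theorem 5.2 shows that a single normalized pivot can equal $1-q$ in every order at least two. An argument that bounds the pivots separately in terms of $q$ therefore cannot do better than $(1-q)^{n-1}$. The true minimum of their product is $(1-q)^{\lfloor n/2\rfloor}$.

For SDD matrices, the factors in (15) can be improved further.

**Corollary 5.1.** If $A$ is an SDD matrix and $p_i=P_i(A)/|a_{ii}|$, then
$$\prod_{t=1}^{\lfloor n/2\rfloor}(1-p_{[2t]})\le|\Delta(A)|\le\prod_{t=1}^{\lfloor n/2\rfloor}(1+p_{[2t]}).$$

*Proof.* Here $S=N$, so $w_{ij}\le\min\{p_i,p_j\}$. Any $t$ edges of a matching cover $2t$ indices, and so the $t$-th largest weight is at most $p_{[2t]}$. Apply (14). ∎

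Under the hypothesis of (1) we have $p_i\le\sigma^2$, so Corollary 5.1 refines (1). Finally, (14) can be combined with the entrywise information in Lemma 5.1.

**Corollary 5.2.** Under the assumptions of Lemma 5.1,
$$\max_{0\le t\le n}L(A_t)\prod_{i\le t}(1-u_i)\le|\Delta(A)|\le\min_{0\le t\le n}U(A_t)\prod_{i\le t}(1+u_i),$$
where $L=U=1$ for matrices of order at most one.

*Proof.* Multiply the first $t$ inequalities of Lemma 5.1, and apply (14) to the $SDD_1$ matrix $A_t$. ∎

The choice $t=n$ gives the bounds of [10], and $t=0$ gives (14).

**Example 2.** Let $0<q<1$ and $\eta=\pm1$. Let $A$ have unit diagonal, $a_{in}=-1$ and $a_{ni}=-\eta q/(n-1)$ for $i<n$, and no other nonzero entries. Then $N_1=\{1,\dots,n-1\}$ and all $p_i=q$. In every ordering that it permits, Lemma 5.1 gives
$$(1-q)^{n-1}\le|\det A|\le(1+q)^{n-1}.$$
The graph $G(A)$ is a star, so (14) gives $1-q\le|\det A|\le1+q$. The exact value is $\det A=1-\eta q$.

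**Example 3.** The gain does not require sparsity. Let
$$A=\begin{pmatrix}20&-1&-1&-1&-1&-20\\-1&20&-1&-1&-1&-20\\-1&-1&20&-1&-1&-20\\-1&-1&-1&20&-1&-20\\-1&-1&-1&-1&20&-20\\-1&-1&-1&-1&-1&10\end{pmatrix}.$$
Here $N_2=\{6\}$ and $p_1=\dots=p_5=0.7$. Lemma 5.1 gives $0.0142\le|\Delta(A)|\le9.516$. An optimal matching has weights $0.7$, $0.49$ and $0.49$, so (14) gives
$$0.0780\le|\Delta(A)|\le3.775.$$
Direct calculation gives $\Delta(A)\approx0.3647$.

**Example 4.** Consider the matrix of [10, Example 6],
$$A=\begin{pmatrix}3&0&1&2&0&2\\1&2&0&1&0&0\\1&0&2&1&0&0\\0&1&0&3&0&0\\0&0&0&0&3&1\\0&0&0&1&0&3\end{pmatrix},\qquad\det A=240.$$
Lemma 5.1 gives $200/3\le|\det A|\le2450/3$. For this matrix, (14) alone gives the weaker estimate $24\le|\det A|\le960$. However, $u_1=2/3$, $L(A_1)=20/27$ and $U(A_1)=35/27$. Corollary 5.2 with $t=1$ therefore improves both estimates to
$$80\le|\det A|\le700.$$
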